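\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\norm}[1]{\Vert#1\Vert}
\allowdisplaybreaks

\begin{document}
\title[Optimal Estimation for the Vasicek Model]{Optimal Estimation for the Vasicek Model Driven by Two Analytic Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

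\begin{abstract}
We determine how accurately the parameter $(\theta,\mu)$ of a Vasicek model can be estimated from observations at times $1,\dots,n$ when the noise is the Lei--Nualart process or the trifractional Brownian motion. In the non-ergodic case we prove local asymptotic mixed normality and show that the maximum likelihood estimator is efficient. The optimal rates are $e^{n\Phi(\theta)+o(n)}$ and $n^{\beta}$, with explicit exponents $\Phi(\theta)>\theta$ and $\beta>1-H$. Both are faster than the rates of the least squares estimators computed from the whole path. For the Lei--Nualart process and $\theta<0$, the optimal rate for $\theta$ is $n$ and the limit is again mixed normal. The proofs rest on minimal norm interpolation in the Cameron--Martin space and on orthogonal polynomials.
\end{abstract}
\maketitle

\section{Introduction and main results}
Given a centered Gaussian process $G$, consider the Vasicek model
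\begin{equation}\label{model}
\dif X_t=\theta(\mu+X_t)\dif t+\dif G_t,\qquad X_0=0,
\end{equation}
with unknown parameters $\theta\neq0$ and $\mu\in\R$. We write $\alpha=\theta\mu$.

Suppose first that $\theta>0$, which is the non-ergodic case. If $G$ is a Brownian motion, then $X_1,\dots,X_n$ is an explosive autoregression, for which the rate $e^{\theta n}$ is classical \cite{And}. Least squares estimators based on a path on $[0,T]$ have the rate $e^{\theta T}$ for a large class of Gaussian noises \cite{EEO,EE}. Discrete observations with fractional Brownian noise are treated in \cite{JPX}. Chen, Gao and Li \cite{CGL} considered seven more self-similar noises and observed that for some of them the rate gains a power of $T$. The gain is largest for the two examples below. There they obtain the rates $T^{1-H}e^{\theta T}$ for $\theta$ and $T^{1-H}$ for $\mu$, where $H$ is the index of self-similarity. As far as we know, these are the best rates available for the two examples, and no lower bound has been proved.

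This paper asks whether the extra power of $T$ is all that can be gained from these two noises, or whether the exponent $\theta$, common to all the results above, can itself be improved. Both noises have analytic paths, so a continuous record on any interval determines the entire trajectory. We therefore pose the question for the observations $X_1,\dots,X_n$.

\begin{example}\label{ex1}
The Lei--Nualart process with index $H\in(0,\frac12)\cup(\frac12,1)$ has the covariance
$$R(s,t)=\tfrac12\big|t^{2H}+s^{2H}-(t+s)^{2H}\big|.$$
See \cite{LN} and \cite[Example 1.1]{CGL}.
\end{example}

\begin{example}\label{ex2}
The trifractional Brownian motion with $H',K\in(0,1)$ has index $H=H'K$ and the covariance
$$R(s,t)=t^{2H'K}+s^{2H'K}-(t^{2H'}+s^{2H'})^K.$$
See \cite{LN,Ma} and \cite[Example 1.2]{CGL}.
\end{example}

Both examples are of the form
\begin{equation}\label{noise}
G_t=\sqrt\kappa\int_0^\infty(1-e^{-rt^\nu})\,r^{-\frac{1+K}2}\dif W_r,\qquad \kappa>0,\quad \nu,K\in(0,2),\quad H=\frac{\nu K}2<1,
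\end{equation}
where $W$ is a Brownian motion. In Example~\ref{ex1}, $\nu=1$, $K=2H$ and $\kappa=H|2H-1|/\Gamma(2-2H)$. In Example~\ref{ex2}, $\nu=2H'$ and $\kappa=K/\Gamma(1-K)$. From now on $G$ is any process \eqref{noise}, with known $\kappa,\nu,K$.

Let $\Sigma_\theta$ be the covariance matrix of $(X_1,\dots,X_n)$. It is invertible by Lemma~\ref{lem-up}. We identify a function $f$ with the vector $(f(1),\dots,f(n))^\top$ and put $\norm f_{n,\theta}^2=f^\top\Sigma_\theta^{-1}f$. Up to a constant, the log-likelihood is
$$\ell_n(\theta,\mu)=-\tfrac12\norm{X-\mu(e^{\theta t}-1)}_{n,\theta}^2-\tfrac12\log\det\Sigma_\theta .$$
Fix a compact rectangle $\Theta$ whose interior contains the true parameter. Let $(\hat\theta_n,\hat\mu_n)$ be any measurable maximizer of $\ell_n$ over $\Theta$, and let $\hat\alpha_n=\hat\theta_n\hat\mu_n$.

The model is called \emph{locally asymptotically mixed normal} (LAMN) with rates $(c_n,d_n)$ and information $J$ if, uniformly for bounded $h\in\R^2$,
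\begin{gather*}
\ell_n\Big(\theta+\frac{h_1}{c_n},\mu+\frac{h_2}{d_n}\Big)-\ell_n(\theta,\mu)=h^\top\Delta_n-\tfrac12h^\top J_nh+o_P(1),\\
(\Delta_n,J_n)\xrightarrow{law}(J^{1/2}\mathbf N,J).
\end{gather*}
Here $J$ is an a.s.\ positive definite random matrix, and $\mathbf N$ is a standard normal vector independent of $J$. In such a model the rates cannot be improved, and the law of $J^{-1/2}\mathbf N$ is the best possible limit in the sense of the convolution and local asymptotic minimax theorems \cite{Jeg,LY}. An estimator with these rates and this limit is called \emph{efficient}.

Our results involve the following quantities:
\begin{gather}
\Phi(\theta)=\min_{\tau>1}\{\theta\tau+U(\tau)\},\qquad U(\tau)=\int_0^1\log\frac{\tau^\nu+s^\nu}{\tau^\nu-s^\nu}\,\dif s,\label{Phi}\\
\beta=(1-H)\Big(1+\frac1\nu\Big),\qquad
\lambda^2=2\kappa\nu(1-H)\,\Gamma\Big(1+\frac1\nu-K\Big)^2\Big(\frac{1+\nu}2\Big)^{2(1-H)/\nu}.\label{lambda}
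\end{gather}

\begin{theorem}\label{thm1}
Let $\Theta\subset(0,\infty)\times\R$ and $r_n=\norm{te^{\theta t}}_{n,\theta}$. Then
$$\lim_{n\to\infty}\frac1n\log r_n=\Phi(\theta)>\theta,$$
and, as $n\to\infty$,
\begin{align*}
\big(r_n(\hat\theta_n-\theta),\ n^\beta(\hat\mu_n-\mu)\big)&\xrightarrow{law}\Big(\frac{N_2}{N_3},\ \frac{N_1}\theta\Big),\\
\big(r_n(\hat\theta_n-\theta),\ n^\beta(\hat\alpha_n-\alpha)\big)&\xrightarrow{law}\Big(\frac{N_2}{N_3},\ N_1\Big).
\end{align*}
Here $N_1\sim\mathcal N(0,\lambda^2)$, $N_2\sim\mathcal N(0,1)$ and $N_3=\mu+\theta\int_0^\infty e^{-\theta s}G_s\dif s$ are independent. Moreover, the model is LAMN with rates $(r_n,n^\beta)$ and information $\diag(N_3^2,\theta^2/\lambda^2)$, so $(\hat\theta_n,\hat\mu_n)$ is efficient.
\end{theorem}

\begin{remark}
For Example~\ref{ex1} the minimum in \eqref{Phi} is attained at $\tau=(1-e^{-\theta})^{-1/2}$, and
$$\Phi(\theta)=\theta+2\log\big(1+\sqrt{1-e^{-\theta}}\big),\qquad \beta=2-2H,\qquad\lambda^2=H|2H-1|\Gamma(3-2H).$$
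For instance, if $e^\theta=2$, the optimal rate for $\theta$ is $(3+2\sqrt2)^n$ (see also Remark~\ref{rem-szego}), while least squares on the whole interval $[0,n]$ gives $n^{1-H}2^n$. The optimal rate for $\mu$ is the square of the least squares rate.

For Example~\ref{ex2}, $\Phi$ depends on $H'$ but not on $K$. Since $U(\tau)\asymp\tau^{-\nu}$, we have $\Phi(\theta)\asymp\theta^{\nu/(1+\nu)}$ as $\theta\downarrow0$. Thus the ratio $\Phi(\theta)/\theta$ is unbounded in both examples.
\end{remark}

For Example~\ref{ex1} we also solve the mean-reverting case.

\begin{theorem}\label{thm2}
Let $\nu=1$ and $\Theta\subset(-\infty,0)\times\R$. Put $D=\int_0^1|\bW_t|^2\dif t$, where $\bW$ is a standard planar Brownian motion independent of $(N_1,N_2)$. Then
$$\big(n(\hat\theta_n-\theta),\ n^{2-2H}(\hat\mu_n-\mu)\big)\xrightarrow{law}\Big(\sqrt{e^{-\theta}-1}\,\frac{N_2}{\sqrt D},\ \frac{N_1}\theta\Big).$$
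The model is LAMN with these rates and information $\diag\big(D/(e^{-\theta}-1),\theta^2/\lambda^2\big)$, so $(\hat\theta_n,\hat\mu_n)$ is efficient.
\end{theorem}

\begin{remark}
For a stable autoregression with regular stationary Gaussian noise, the maximum likelihood estimator has the rate $\sqrt n$ and a normal limit \cite{BCK}. The first limit in Theorem~\ref{thm2}, which does not depend on $H$, is instead of the type found for complex unit roots by Chan and Wei \cite{CW}. The reason is that, in a basis of orthogonal polynomials, the sample obeys a second order recursion with oscillating solutions.

We do not treat the case $\theta<0$, $\nu\ne1$. Both theorems concern exact observations, and we make no claim about observations with errors.
\end{remark}

The main step towards Theorem~\ref{thm1} is to find the size of the two vectors along which the parameters move the sample.

\begin{proposition}\label{prop-main}
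Let $r_n=\norm{te^{\theta t}}_{n,\theta}$ and $s_n=\norm{e^{\theta t}-1}_{n,\theta}$.
\begin{description}
\item[(i)] If $\theta>0$, then $r_n=e^{n\Phi(\theta)+o(n)}$.
\item[(ii)] If $\theta\ne0$, then $s_n\sim|\theta|\,n^\beta/\lambda$.
\end{description}
\end{proposition}

Several of our tools are borrowed. The analytic extension of $G$ is a close relative of Unterberger's analytic fractional Brownian motion \cite{Unt}. Hermite's formula with a Blaschke product is classical in rational interpolation \cite{Wal}. Exponential factors like $e^{n\Phi}$ with $\nu=1$ are familiar from the extrapolation of analytic functions \cite{DT}. For smooth stationary kernels, best linear unbiased estimation is related to moment problems in \cite{DZ}.

Section~\ref{sec2} collects facts about the noise and about orthogonal polynomials. Proposition~\ref{prop-main} is proved in Section~\ref{sec3}, and the two theorems in Sections~\ref{sec4} and~\ref{sec5}. The letters $C$ and $c$ denote positive constants that do not depend on $n$ and may change at each occurrence.

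\section{Preliminary}\label{sec2}
\subsection{Analytic extension of the paths}
Let $S=\{t:|\arg t|\le\pi/(2\nu)\}\cup\{0\}$, regarded on the Riemann surface of the logarithm. The map $\zeta=t^\nu$ identifies $S$ with the half-plane $\re\zeta\ge0$. Since $\nu<2$, the sector $S$ contains $S_0=\{|\arg t|\le\pi/4\}$. Let $\cA$ be the space of functions that are continuous on $S$, analytic in its interior, and real on $[0,\infty)$.

\begin{lemma}\label{lem-path}
Almost surely, $G$ extends to an element of $\cA$ with $\sup_S|G(t)|/(1+|t|)<\infty$.
\end{lemma}
\begin{proof}
If $\re\zeta,\re\zeta'\ge0$, then $|e^{-r\zeta}-e^{-r\zeta'}|\le\min(2,r|\zeta-\zeta'|)$. Hence \eqref{noise} defines a Gaussian field on $S$ with $\E|G(t)-G(s)|^2\le C|t^\nu-s^\nu|^K$. By Kolmogorov's criterion it has a continuous version, which is analytic by Morera's theorem and the stochastic Fubini theorem. The field is $H$-self-similar, so
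$$\E\sum_{j\ge0}2^{-j}\max_{|t|\le2^j}|G(t)|=C\sum_{j\ge0}2^{j(H-1)}<\infty.\qedhere$$
\end{proof}

The solution of $Y=F+\theta\int_0^\cdot Y$ is
$$V_\theta F(t)=F(t)+\theta\int_0^te^{\theta(t-s)}F(s)\dif s .$$
We integrate along rays, so $V_\theta$ maps $\cA$ into $\cA$. In this notation,
$$X=V_\theta(\alpha t+G)=\mu(e^{\theta t}-1)+V_\theta G.$$
Since $(e^{-\theta t}V_\theta F)'=e^{-\theta t}F'$, Rolle's theorem gives the following fact.
\begin{itemize}
\item[(R)] If $F\in\cA$, $F(0)=0$, and $V_\theta F$ vanishes at $1,\dots,n$, then $F'$ has a zero in each interval $(k-1,k)$, $1\le k\le n$.
\end{itemize}

\begin{lemma}\label{lem-V}
Let $F\in\cA$ satisfy $|F(t)|\le1+|t|$, and put $L_\theta F=\theta\int_0^\infty e^{-\theta s}F(s)\dif s$. Uniformly in $F$, and locally uniformly in $\theta>0$,
\begin{align*}
|\partial_\theta^jV_\theta F(t)|&\le C(1+|t|)^je^{\theta|t|},&&t\in S,\quad j=0,1,2,\\
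\big|\partial_\theta^j\big(V_\theta F(t)-e^{\theta t}L_\theta F\big)\big|&\le C(1+|t|),&&t\in S_0,\quad j=0,1.
\end{align*}
\end{lemma}
\begin{proof}
The first bound follows from $|e^{\theta(t-s)}|\le e^{\theta(|t|-|s|)}$ on the segment from $0$ to $t$. For $t\in S_0$, Cauchy's theorem lets us compute $L_\theta F$ along the ray through $t$. Then
$$V_\theta F(t)-e^{\theta t}L_\theta F=F(t)-\theta\int_t^{\infty}e^{\theta(t-s)}F(s)\dif s,$$
and $|e^{\theta(t-s)}|\le e^{-\theta|s-t|/\sqrt2}$ on this ray. This gives the second bound.
\end{proof}

\subsection{The Cameron--Martin space}
The Cameron--Martin space $\cH\subset\cA$ of $G$ consists of the functions
$$F(t)=\sqrt\kappa\int_0^\infty(1-e^{-rt^\nu})r^{-\frac{1+K}2}\phi(r)\dif r,\qquad\norm F_\cH=\norm\phi_{L^2(0,\infty)},$$
with $\phi$ real. The Cauchy--Schwarz inequality and a change of variables give
\begin{equation}\label{Hbound}
|F(t)|\le C\norm F_\cH|t|^H\quad(t\in S),\qquad\norm{F(T\,\cdot)}_\cH=T^H\norm F_\cH\quad(T>0).
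\end{equation}
Define $A_\theta:\cH\to\R^n$ by $A_\theta F=(V_\theta F(k))_{1\le k\le n}$. By the stochastic Fubini theorem, $\Sigma_\theta=A_\theta A_\theta^*$. Lemma~\ref{lem-up} shows that $A_\theta$ is onto, and therefore
\begin{equation}\label{minnorm}
\norm f_{n,\theta}=\min\big\{\norm F_\cH:\ V_\theta F(k)=f(k),\ 1\le k\le n\big\}.
\end{equation}

Let $\cB$ be the real Hilbert space of Laplace transforms
$$g(z)=\int_0^\infty e^{-rz}\psi(r)\dif r,\qquad\norm g_\cB^2=\frac1\kappa\int_0^\infty\psi(r)^2r^{K-1}\dif r<\infty .$$
The map $F\mapsto\frac{\dif}{\dif z}F(z^{1/\nu})$ is an isometry of $\cH$ onto $\cB$. Also, $|g(z)|\le C\norm g_\cB$ for $\re z\ge1$. Put
$$\gamma=1+\frac1\nu-K,\qquad f^\sharp(z)=\frac1\nu z^{-\gamma}f(z^{-1/\nu}).$$
Note that $\gamma>0$, because $K<\min(2,2/\nu)$.

\begin{lemma}\label{lem-B}
\begin{description}
\item[(i)] A function $F\in C^1(0,\infty)$ with $F(0+)=0$ lies in $\cH$ if and only if $(F')^\sharp\in\cB$. In that case $\norm F_\cH=\norm{(F')^\sharp}_\cB$.
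\item[(ii)] Let $g$ be bounded and continuous for $\re z\ge0$, analytic for $\re z>0$, real on $(0,\infty)$, and locally absolutely continuous on $i\R$. Then
$$\norm g_\cB\le C\int_\R\big(|g(iy)|+|g'(iy)|\big)\dif y.$$
In particular, $g\in\cB$ if the integral is finite.
\end{description}
\end{lemma}
\begin{proof}
(i) The reproducing kernel of $\cB$ is $k_w(z)=\kappa\Gamma(2-K)(z+w)^{K-2}$, $w>0$. The involution $g\mapsto z^{K-2}g(1/z)$ sends $k_w$ to $w^{K-2}k_{1/w}$ and preserves the inner products of these functions. Hence it is unitary on $\cB$. It sends $\frac{\dif}{\dif z}F(z^{1/\nu})$ to $(F')^\sharp$.

(ii) Suppose that the integral has a finite value $I$. Then $g$ is bounded and has square integrable boundary values, so it belongs to the Hardy space $H^2$. By the Paley--Wiener theorem, it is the Laplace transform of $\psi(r)=\frac1{2\pi}\int e^{iry}g(iy)\dif y$. An integration by parts gives $|\psi(r)|\le I\min(1,1/r)$. This suffices because $0<K<2$.
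\end{proof}

\subsection{Two results on orthogonal polynomials}
Let $w$ be an integrable, smooth and strictly positive function on $(0,1)$. Let $p_0,p_1,\dots$ be its orthonormal polynomials, and let
$$q_k(z)=\int_0^1\frac{p_k(x)-p_k(z)}{x-z}\,w(x)\dif x.$$
Fix $a\in(0,1)$. The limit $\eta=\lim_{y\downarrow0}\int_0^1(x-a-iy)^{-1}w(x)\dif x$ exists, and $\operatorname{Im}\eta=\pi w(a)$. In the next theorem, the first limit is a special case of the theorem of M\'at\'e, Nevai and Totik \cite{MNT}. The other two are a special case of \cite[Theorem 1.5 and (1.15)]{ELS}. We use the theorem only in Section~\ref{sec5}.

\begin{theorem}\label{thm-OP}
With all sums taken over $0\le k<n$, as $n\to\infty$,
$$\frac1n\sum p_k(a)^2\to\frac1{\pi w(a)\sqrt{a(1-a)}},\qquad
\frac{\sum p_k(a)q_k(a)}{\sum p_k(a)^2}\to-\re\eta,\qquad
\frac{\sum q_k(a)^2}{\sum p_k(a)^2}\to|\eta|^2 .$$
\end{theorem}

\section{Proof of Proposition~\ref{prop-main}}\label{sec3}
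Subsection~\ref{sec31} states two interpolation lemmas. We deduce the proposition in Subsection~\ref{sec32} and prove the lemmas in Subsection~\ref{sec33}.

\subsection{Some lemmas about interpolation}\label{sec31}
\begin{lemma}\label{lem-up}
The map $A_\theta$ is onto for all $\theta\in\R$ and $n\ge1$. Fix $\vartheta>0$, and let $\tau_\vartheta$ be the minimizer in the definition of $\Phi(\vartheta)$. The following bounds are uniform in $h\in\cA$ and in $\theta$ from a bounded set.
\begin{description}
\item[(i)] If $|h(t)|\le(1+|t|)^2e^{\vartheta|t|}$ for all $t\in S$ with $|t|\le n\tau_\vartheta$, then $\norm h_{n,\theta}\le e^{n\Phi(\vartheta)+o(n)}$.
\item[(ii)] If in addition $|h(t)|\le1+|t|$ on $S_0$, then $\norm h_{n,\theta}\le Ce^{n(\Phi(\vartheta)-c)}$.
\end{description}
\end{lemma}

The second lemma is a converse. It allows nodes whose exact position is unknown, as required by (R).

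\begin{lemma}\label{lem-low}
Let $\theta>0$ and $Y\in\cA$. Assume that $|Y(t)|\le Ce^{\theta|t|}$ on $S$, and that $e^{-\theta t}Y(t)\to N\ne0$ as $t\to\infty$ in $S_0$. Let $F_n\in\cA$ and $\delta_n\in\R$ be such that $F_n'-\delta_nY$ has a zero in each interval $(k-1,k)$, $1\le k\le n$. Then
$$|\delta_n|\le e^{-n\Phi(\theta)+o(n)}\max_{t\in S,\,|t|\le n^2}|F_n(t)| .$$
\end{lemma}

\subsection{Proof of Proposition~\ref{prop-main}}\label{sec32}
(i) The upper bound is Lemma~\ref{lem-up}(i). For the lower bound, let $F_n$ attain the minimum in \eqref{minnorm} for $f=te^{\theta t}=V_\theta((e^{\theta t}-1)/\theta)$. By (R), $F_n'-e^{\theta t}$ has a zero in each interval $(k-1,k)$. Lemma~\ref{lem-low} and \eqref{Hbound} give $1\le e^{-n\Phi(\theta)+o(n)}r_n$.

(ii) We proceed in three steps.

Step 1. We rescale the problem. Define $T=T_n$ by $T^\nu=2n^{1+\nu}/(1+\nu)$. For any nodes $t_k\in(k-1,k]$, $1\le k\le n$, the numbers $z_k=(T/t_k)^\nu$ satisfy
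\begin{equation}\label{zk}
\min_kz_k\to\infty,\qquad\sum_{k=1}^n\frac2{z_k}\to1 .
\end{equation}
Call $F\in\cH$ \emph{admissible} if $V_\theta(TF(t/T)-t)$ vanishes at $1,\dots,n$. Since $e^{\theta t}-1=V_\theta(\theta t)$, it follows from \eqref{Hbound} and \eqref{minnorm} that $\sigma_n=T^{H-1}s_n/|\theta|$ is the least norm of an admissible function.

The function $1^\sharp=z^{-\gamma}/\nu$ is the Laplace transform of $\psi_0(r)=r^{\gamma-1}/(\nu\Gamma(\gamma))$. In view of \eqref{lambda}, we must prove that $\sigma_n\to\sigma$, where
$$\sigma^2=\frac1\kappa\int_0^1\psi_0(r)^2r^{K-1}\dif r=\frac1{2\kappa\nu(1-H)\Gamma(\gamma)^2}.$$

Step 2. We show that $\liminf\sigma_n\ge\sigma$. We may assume that the lower limit is finite and pass to a subsequence that attains it. Let $F_n$ be admissible with norm $\sigma_n$, and put $g_n=(F_n')^\sharp$. Along a further subsequence, $g_n$ converges weakly in $\cB$, hence pointwise, to the Laplace transform $g$ of some $\psi$.

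By (R), $F_n'(t_k/T)=1$ for some $t_k\in(k-1,k)$. Thus $g_n-1^\sharp$ vanishes at $z_1,\dots,z_n$. These functions are uniformly bounded on $\re z\ge1$. Dividing by the Blaschke product of this half-plane and using \eqref{zk}, we obtain
$$|g(z)-1^\sharp(z)|\le C\lim_n\prod_{k=1}^n\Big|\frac{z_k-z}{z_k+z-2}\Big|=Ce^{1-\re z},\qquad\re z\ge1 .$$
Now invert the Laplace transform $(g-1^\sharp)/z^2$ along $\re z=x$ and let $x\to\infty$. This shows that the second primitive of $\psi-\psi_0$ vanishes on $[0,1]$. Hence $\psi=\psi_0$ a.e.\ on $[0,1]$, and $\liminf\sigma_n\ge\norm g_\cB\ge\sigma$.

Step 3. We show that $\limsup\sigma_n\le\sigma$. Fix $\epsilon>0$ and a smooth function $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[1+\epsilon,\infty)$. Let $g$ now be the Laplace transform of $\chi\psi_0$, which is entire, and put $d=g-1^\sharp$.

The function $-e^zd(z)$ is the Laplace transform of $((1-\chi)\psi_0)(1+r)$. The latter is smooth, flat at $r=0$, and a multiple of $(1+r)^{\gamma-1}$ for large $r$. Repeated integration by parts shows that $e^zd(z)$ and its first two derivatives decay faster than any power as $z\to\infty$ in $\re z\ge0$.

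Take $t_k=k$ and put
$$b_n(z)=\prod_{k=1}^n\frac{z_k-z}{z_k+z}.$$
By \eqref{zk}, $b_n\to e^{-z}$ locally uniformly. For large $n$, we have $|b_n|\le\prod\frac{z_k+1}{z_k-1}\le C$ on $\re z\ge-1$. Hence $b_n,b_n',b_n''$ are uniformly bounded on $\re z\ge0$.

Fix an integer $p\ge\gamma+2$. Let $Q_n$ be the polynomial of degree less than $p$ for which
$$m_n(z):=e^zb_n(z)\,Q_n\Big(\frac z{1+z}\Big)=1+O(z^p)\qquad(z\to0).$$
The coefficients of $Q_n$ tend to those of the constant $1$. So $m_n\to1$ locally uniformly on $\mathbb C\setminus\{-1\}$.

Define $f_n$ by $f_n^\sharp=m_nd$. Then $f_n(0+)=0$, and $f_n(k/T)=0$ for $1\le k\le n$. Set
$$F_n(x)=x+\int_0^xf_n(y)\dif y-\frac{f_n(x)}{\theta T}.$$
With $u(t)=-f_n(t/T)/\theta$, we have $TF_n(t/T)-t=u(t)-\theta\int_0^tu$. The image of this function under $V_\theta$ is $u$, which vanishes at $1,\dots,n$. So $F_n$ is admissible as soon as it lies in $\cH$.

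The chain rule gives $(f')^\sharp=-\nu z^{1/\nu}(\gamma+z\partial_z)f^\sharp$. Therefore
$$(F_n')^\sharp=g+(m_n-1)d+\frac\nu{\theta T}\,j_n,\qquad j_n=z^{1/\nu}(\gamma+z\partial_z)(m_nd).$$
We apply Lemma~\ref{lem-B}(ii) to $(m_n-1)d$ and $j_n$. On $\{\re z\ge0,\,|z|\ge\frac12\}$, both functions and their derivatives are bounded by $C|z|^{-2}$. On $\{\re z\ge0,\,|z|\le\frac12\}$, the function $(m_n-1)d$ and its first two derivatives tend to zero uniformly, because $p\ge\gamma+2$. Moreover, $(\gamma+z\partial_z)1^\sharp=0$, so
$$j_n=z^{1/\nu}(\gamma+z\partial_z)\big(g+(m_n-1)d\big).$$
Hence $|j_n|\le C|z|^{1/\nu}$ and $|j_n'|\le C|z|^{1/\nu-1}$ on the same half-disc.

Lemma~\ref{lem-B}(ii) now gives $\norm{j_n}_\cB\le C$ and, by dominated convergence, $\norm{(m_n-1)d}_\cB\to0$. Thus $F_n\in\cH$ and $\limsup\sigma_n\le\norm g_\cB$. Finally, $\norm g_\cB\to\sigma$ as $\epsilon\downarrow0$.\hfill$\Box$

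\subsection{Proof of Lemma~\ref{lem-up} and Lemma~\ref{lem-low}}\label{sec33}
For nodes $t_k\in(k-1,k]$, which may depend on $n$, put
$$b(\zeta)=\prod_{k=1}^n\frac{\zeta-t_k^\nu}{\zeta+t_k^\nu},\qquad B(t)=b(t^\nu).$$
Then $|B|=1$ on the two boundary rays of $S$. For $|\tau|>1$,
$$U_n(\tau):=-\frac1n\log B(n\tau)=\sum_{j\text{ odd}}\frac2j\Big(\frac1n\sum_{k=1}^n(t_k/n)^{j\nu}\Big)\tau^{-j\nu}
\ \longrightarrow\ \sum_{j\text{ odd}}\frac{2\tau^{-j\nu}}{j(j\nu+1)}=U(\tau).$$
The convergence is locally uniform, together with all derivatives.

On $(1,\infty)$ we have $U>0$ and $U''>0$, and $U'$ increases from $-\infty$ to $0$. So the minimizer $\tau_\theta>1$ in \eqref{Phi} is the unique solution of $U'=-\theta$, and $\Phi(\theta)>\theta$.

All coefficients of $U_n$ are positive, and the first one is bounded below for $n\ge2$. Hence, for $\tau$ in a compact subset of $(1,\infty)$,
\begin{equation}\label{arc}
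\re U_n(\tau e^{iu})\le U_n(\tau)-cu^2,\qquad|u|\le\frac\pi{2\nu}.
\end{equation}

\medskip
\noindent{\bf Proof of Lemma~\ref{lem-up}:}
Take $t_k=k$, $\tau=\tau_\vartheta$ and any $h\in\cA$. Fix an integer $p\ge4+1/\nu$, and set
$$\varrho(\zeta)=\zeta^2(1+\zeta)^{-p},\qquad\tilde h(\zeta)=h(\zeta^{1/\nu})/\varrho(\zeta).$$
Let $\mathcal C$ be the boundary of $\{\re z>\frac12,\ |z|<(n\tau)^\nu\}$. Consider the rational function
$$I(\zeta)=b(\zeta)\sum_{k=1}^n\frac{\tilde h(k^\nu)}{b'(k^\nu)(\zeta-k^\nu)}
=\frac{b(\zeta)}{2\pi i}\oint_{\mathcal C}\frac{\tilde h(z)\dif z}{b(z)(\zeta-z)},$$
where the second expression holds for $\zeta$ outside $\mathcal C$. It satisfies $I(k^\nu)=\tilde h(k^\nu)$, vanishes at infinity, and has all its poles in $(-\infty,-1]$.

Both $|1/b|$ on $\re z=\frac12$ and $|b|$ on $\re\zeta=-\frac12$ are at most $\prod_k\frac{k^\nu+1/2}{k^\nu-1/2}=e^{o(n)}$. The length of $\mathcal C$ and $\max_{\mathcal C}|1/\varrho|$ grow polynomially in $n$. Hence $|I|\le M_n$ on $\re\zeta=-\frac12$, where
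\begin{equation}\label{Mn}
M_n=e^{o(n)}\Big(\max_{|t|\le n\tau}|h(t)|+\max_{|t|=n\tau}\Big|\frac{h(t)}{B(t)}\Big|\Big)
\end{equation}
and $o(n)$ does not depend on $h$. By the maximum principle and Cauchy's estimates, $I,I',I''$ are bounded by $CM_n$ on $\re\zeta\ge0$.

Put $v=\varrho I$, $u(t)=v(t^\nu)$ and $F=u-\theta\int_0^\cdot u$. Then $F(0)=0$, and $V_\theta F=u$ agrees with $h$ at $1,\dots,n$. By the choice of $\varrho$, the function
$$g(\zeta)=\frac{\dif}{\dif\zeta}F(\zeta^{1/\nu})=v'(\zeta)-\frac\theta\nu\zeta^{1/\nu-1}v(\zeta)$$
satisfies $|g|+|g'|\le CM_n(1+|\zeta|)^{-2}$ on $\re\zeta\ge0$. By Lemma~\ref{lem-B}(ii), $F\in\cH$ and $\norm F_\cH\le CM_n$. Taking polynomials for $h$ shows that $A_\theta$ is onto. Hence \eqref{minnorm} applies, and $\norm h_{n,\theta}\le CM_n$.

Under the assumption of (i), the first maximum in \eqref{Mn} is at most $e^{n\vartheta\tau+o(n)}$. By \eqref{arc},
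$$|h/B|\le|h|\,e^{nU(\tau)-cnu^2+o(n)}\qquad\text{at }t=n\tau e^{iu}.$$
This proves (i). In case (ii), the last bound is at most $e^{nU(\tau)+o(n)}$ for $|u|\le\pi/4$, and at most $e^{n(\Phi(\vartheta)-c\pi^2/16)+o(n)}$ otherwise. Since both $\vartheta\tau$ and $U(\tau)$ are smaller than $\Phi(\vartheta)$, (ii) follows.\hfill$\Box$

\medskip
\noindent{\bf Proof of Lemma~\ref{lem-low}:}
Let $t_k\in(k-1,k)$ be the given zeros, and define $\mathcal Lf=\sum_kf(t_k)/B'(t_k)$. Then $\delta_n\mathcal LY=\mathcal LF_n'$. We estimate the two sides using different contours.

Let $\mathcal C_R$ be the boundary of $S\cap\{|t|\le R\}$. The residue theorem, applied in the variable $\zeta$, gives for every $R>n$
$$\mathcal LF_n'=-\frac1{2\pi i}\oint_{\mathcal C_R}F_n\,\dif(1/B),\qquad
\mathcal LY=\frac1{2\pi i}\oint_{\mathcal C_R}\frac{Y(t)}{B(t)}\dif t .$$

In the first integral take $R=n^2$. On this contour,
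$$|1/B|\le\Big(\frac{1+n^{-\nu}}{1-n^{-\nu}}\Big)^n=e^{o(n)}.$$
Also $b'/b=\sum_k2t_k^\nu/(\zeta^2-t_k^{2\nu})$. The modulus of each term has integral $2\pi$ over the imaginary axis and a bounded integral over the semicircle. Therefore
\begin{equation}\label{LF}
|\mathcal LF_n'|\le e^{o(n)}\max_{|t|\le n^2}|F_n(t)| .
\end{equation}

In the second integral take $R=n\tau_n$, where $U_n'(\tau_n)=-\theta$. Such a $\tau_n$ exists for large $n$, and $\tau_n\to\tau_\theta$. The rays contribute $O(ne^{n\theta\tau_n})$. Put $\Psi_n(u)=\theta\tau_ne^{iu}+U_n(\tau_ne^{iu})$. Then
$$\Psi_n(0)\to\Phi(\theta),\qquad\Psi_n'(0)=0,\qquad\Psi_n''(0)\to-\omega^2,\quad\text{where }\omega^2=\tau_\theta^2U''(\tau_\theta)>0,$$
and $\Psi_n'''$ is uniformly bounded. With $t=n\tau_ne^{ix/\sqrt n}$, the arc contributes
$$\frac{\sqrt n\,\tau_n}{2\pi}e^{n\Psi_n(0)}\int_{|x|\le\pi\sqrt n/(2\nu)}e^{-\theta t}Y(t)\,e^{n(\Psi_n(x/\sqrt n)-\Psi_n(0))}e^{ix/\sqrt n}\dif x .$$
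The integrand tends to $Ne^{-\omega^2x^2/2}$. By $|Y(t)|\le Ce^{\theta|t|}$ and \eqref{arc}, its modulus is at most $Ce^{-cx^2}$. So the integral has a nonzero limit. Since $\theta\tau_\theta<\Phi(\theta)$, the rays are negligible and $|\mathcal LY|=e^{n\Phi(\theta)+o(n)}$. Together with \eqref{LF}, this proves the lemma.\hfill$\Box$

\section{Proof of Theorem~\ref{thm1}}\label{sec4}
Let $(\theta,\mu)$ be the true parameter and write $\Phi=\Phi(\theta)$. In this section $\R^n$ carries the norm $\norm\cdot=\norm\cdot_{n,\theta}$ and the corresponding inner product $\langle\cdot,\cdot\rangle$. Adjoints and covariance operators refer to this inner product. Thus $A_\theta A_\theta^*$ is the identity, and under $(\theta',\mu')$ the sample has the covariance operator $A_{\theta'}A_{\theta'}^*$. Put
$$\mathbf a=(ke^{\theta k})_{k\le n},\qquad\mathbf b_\theta=(e^{\theta k}-1)_{k\le n},\qquad l(x)=e^{-\theta n}x_n,\qquad\xi=X-\mu\mathbf b_\theta .$$
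The vector $\xi$ is standard Gaussian. By the Borel--Cantelli lemma, a.s.\ $\norm\xi^2\le2n$ for large $n$.

By Lemmas~\ref{lem-path} and~\ref{lem-V}, a.s.\ $X\in\cA$, the function $e^{-\theta|t|}X(t)$ is bounded on $S$, and $e^{-\theta t}X(t)\to N_3$ in $S_0$. In particular, $l(X)\to N_3$. The variable $N_3-\mu$ is the Wiener integral of a strictly positive function, so $N_3\ne0$ a.s.

We first localize the estimator and then expand the likelihood.

\begin{proposition}\label{prop-cons}
Almost surely, $|\hat\theta_n-\theta|\le e^{-n\Phi+o(n)}$.
\end{proposition}
\begin{proof}
By \eqref{Hbound} and Lemmas~\ref{lem-V} and~\ref{lem-up}(i), we have $\norm{A_\theta F}_{n,\theta'}\le e^{Cn}\norm F_\cH$ uniformly for $(\theta',\mu')\in\Theta$. This means that $\Sigma_\theta\le e^{2Cn}\Sigma_{\theta'}$, so
$$\log\det\Sigma_\theta-\log\det\Sigma_{\theta'}\le2Cn^2.$$
The inequality $\ell_n(\hat\theta_n,\hat\mu_n)\ge\ell_n(\theta,\mu)$ now gives, a.s.\ for large $n$,
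$$\norm{X-\hat\mu_n\mathbf b_{\hat\theta_n}}_{n,\hat\theta_n}\le Cn .$$
By \eqref{minnorm}, there is $F_n\in\cH$ with $\norm{F_n}_\cH\le Cn$ such that $V_{\hat\theta_n}(\hat\alpha_nt+F_n)$ agrees with $X$ at $1,\dots,n$. On the other hand, \eqref{model} can be written as
$$X=V_{\hat\theta_n}\Big(\alpha t+G+(\theta-\hat\theta_n)\int_0^tX_s\dif s\Big).$$
By (R), the function
$$\big((\hat\alpha_n-\alpha)t+F_n-G\big)'-(\theta-\hat\theta_n)X$$
has a zero in each interval $(k-1,k)$. By \eqref{Hbound} and Lemma~\ref{lem-path}, the function being differentiated is $O(n^3)$ on $S\cap\{|t|\le n^2\}$. Lemma~\ref{lem-low} with $Y=X$ completes the proof.
\end{proof}

\begin{proposition}\label{prop-exp}
There is $\epsilon>0$ such that, almost surely,
$$\ell_n(\theta+\delta,\mu')-\ell_n(\theta,\mu)=\langle\xi,y\rangle-\tfrac12\norm y^2+o(1),\qquad y=\delta\,l(X)\,\mathbf a+(\mu'-\mu)\mathbf b_\theta,$$
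uniformly over $(\theta+\delta,\mu')\in\Theta$ with $|\delta|\le e^{-n(\Phi-\epsilon)}$.
\end{proposition}
\begin{proof}
Step 1. We show that a small change of $\theta$ acts on the sample, up to a negligible error, through the map
$$Px=x+\delta\,l(x)\,\mathbf a .$$
Let $\norm F_\cH\le1$ and $|\delta|\le1/n$. By Lemma~\ref{lem-V}, a fixed multiple of
$$\partial_\theta V_\theta F-(L_\theta F)\,te^{\theta t}-(\partial_\theta L_\theta F)(e^{\theta t}-1)$$
satisfies the assumptions of Lemma~\ref{lem-up}(ii) with $\vartheta=\theta$. The last of these three terms has norm $O(s_n)=O(n^\beta)$. Lemma~\ref{lem-V} also gives
$$L_\theta F=l(A_\theta F)+O(ne^{-\theta n}),$$
and, for $|t|\le n\tau_\theta$,
$$|V_{\theta+\delta}F-V_\theta F-\delta\,\partial_\theta V_\theta F|\le C\delta^2(1+|t|)^2e^{\theta|t|}.$$
Using Lemma~\ref{lem-up} and $\norm{\mathbf a}=r_n=e^{n\Phi+o(n)}$, we find $c_0\in(0,\theta)$ such that
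\begin{equation}\label{rankone}
\norm{A_{\theta+\delta}F-PA_\theta F}\le C|\delta|e^{n(\Phi-c_0)}+\delta^2e^{n\Phi+o(n)} .
\end{equation}
The same bound holds for the norm of
$$\mathbf b_{\theta+\delta}-P\mathbf b_\theta=(\mathbf b_{\theta+\delta}-\mathbf b_\theta-\delta\mathbf a)+\delta e^{-\theta n}\mathbf a .$$

Step 2. Take $\epsilon=c_0/10$ and $|\delta|\le e^{-n(\Phi-\epsilon)}$. Since $\Phi>10\epsilon$, the right-hand side of \eqref{rankone} is $O(e^{-8\epsilon n})$. From $l(\mathbf a)=n$ we get
$$\det P=1+n\delta,\qquad P^{-1}x=x-\frac{\delta\,l(x)}{1+n\delta}\,\mathbf a .$$
The functional $l$ has norm $e^{-\theta n}(\operatorname{Var}X_n)^{1/2}=O(1)$, so $\norm{P^{-1}}=O(e^{2\epsilon n})$. Consequently $P^{-1}A_{\theta+\delta}=A_\theta+O(e^{-6\epsilon n})$ in operator norm, and
$$A_{\theta+\delta}A_{\theta+\delta}^*=P(\mathrm{Id}+\mathcal E)P^*,\qquad\norm{\mathcal E}=O(e^{-6\epsilon n}).$$
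Similarly, since $n\delta^2r_n=O(e^{-8\epsilon n})$, we have a.s.
$$x:=P^{-1}(X-\mu'\mathbf b_{\theta+\delta})=\xi-y+O(e^{-6\epsilon n}),\qquad\norm{\xi-y}=O(e^{2\epsilon n}).$$
The log-likelihood ratio equals
$$\tfrac12\norm\xi^2-\tfrac12\langle(\mathrm{Id}+\mathcal E)^{-1}x,x\rangle-\log\det P-\tfrac12\log\det(\mathrm{Id}+\mathcal E).$$
By the above bounds, this is $\frac12\norm\xi^2-\frac12\norm{\xi-y}^2+O(e^{-2\epsilon n})$, as claimed.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm1}:}
The first assertion was proved in Section~\ref{sec3}. Put $\mathbf u=\mathbf a/r_n$ and $\mathbf v=\mathbf b_\theta/s_n$. We claim that $\langle\mathbf u,\mathbf v\rangle\to0$.

The Cholesky factors of the matrices $\Sigma_\theta$ are nested as $n$ grows. So there are sequences $(\tilde a_k)$ and $(\tilde b_k)$, independent of $n$, with
$$r_n^2=\sum_{k\le n}\tilde a_k^2,\qquad s_n^2=\sum_{k\le n}\tilde b_k^2,\qquad\langle\mathbf a,\mathbf b_\theta\rangle=\sum_{k\le n}\tilde a_k\tilde b_k .$$
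Fix $0<x<1$ and split the last sum at $m=\lfloor xn\rfloor$. By Proposition~\ref{prop-main},
$$|\langle\mathbf u,\mathbf v\rangle|\le\frac{r_m}{r_n}+\Big(1-\frac{s_m^2}{s_n^2}\Big)^{1/2}\longrightarrow(1-x^{2\beta})^{1/2}.$$
Letting $x\uparrow1$ proves the claim.

The variables $\langle\xi,\mathbf u\rangle$, $\langle\xi,\mathbf v\rangle$ and $l(X)$ are jointly Gaussian, and the first two are standard. Their pairwise covariances are $\langle\mathbf u,\mathbf v\rangle$, $l(\mathbf u)=n/r_n$ and $l(\mathbf v)=(1-e^{-\theta n})/s_n$, all of which tend to zero. Hence the triple converges in law to $(N_2,N_1/\lambda,N_3)$, with independent components.

In the coordinates $h=(r_n\delta,\,s_n(\mu'-\mu))$, the expansion in Proposition~\ref{prop-exp} reads $h^\top\Delta_n-\frac12h^\top J_nh+o(1)$. Here
$$\Delta_n=\big(l(X)\langle\xi,\mathbf u\rangle,\ \langle\xi,\mathbf v\rangle\big),$$
and $J_n$ is the Gram matrix of $l(X)\mathbf u$ and $\mathbf v$. Thus
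$$(\Delta_n,J_n)\xrightarrow{law}\big((N_3N_2,\ N_1/\lambda),\ \diag(N_3^2,1)\big).$$
Since $s_n\sim\theta n^\beta/\lambda$, this is the stated LAMN property.

Let $\hat h_n$ correspond to $(\hat\theta_n,\hat\mu_n)$, and put $h_n^*=J_n^{-1}\Delta_n=O_P(1)$. With probability tending to one, both points lie in the range of Proposition~\ref{prop-exp}. For $\hat h_n$ this follows from Proposition~\ref{prop-cons}. Comparing the likelihood at the two points gives
$$(\hat h_n-h_n^*)^\top J_n(\hat h_n-h_n^*)=o_P(1).$$
Hence $\hat h_n=h_n^*+o_P(1)$, which proves the first limit law. The second follows from
$$\hat\alpha_n-\alpha=\hat\theta_n(\hat\mu_n-\mu)+\mu(\hat\theta_n-\theta)$$
and $n^\beta/r_n\to0$.\hfill$\Box$

\section{Proof of Theorem~\ref{thm2}}\label{sec5}
Let $\nu=1$ and $a=e^\theta$. By \eqref{model} and \eqref{noise}, for $k\ge0$,
$$\varepsilon_k:=(X_{k+1}+\mu)-a(X_k+\mu)=\sqrt\kappa\int_0^\infty e^{-rk}\Big(\int_0^1e^{\theta(1-s)-rs}\dif s\Big)r^{\frac12-H}\dif W_r .$$
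The substitution $x=e^{-r}$ shows that these residuals have a Hankel covariance:
$$\E\varepsilon_j\varepsilon_k=\int_0^1x^{j+k}w_\theta(x)\dif x,\qquad
w_\theta(x)=\frac\kappa x\Big(\log\frac1x\Big)^{1-2H}\Big(\int_0^1e^{\theta(1-s)}x^s\dif s\Big)^2 .$$
Let $p_k,q_k$ be the polynomials of Section~\ref{sec2} for $w=w_\theta$. Define linear maps on polynomials by $\varepsilon(x^k)=\varepsilon_k$ and $\Lambda(x^k)=X_k+\mu$, and put
$$\xi_k=\varepsilon(p_k),\qquad Z_k=\Lambda(p_k),\qquad v_k=(a-1)p_k(1)/s_n,\qquad0\le k<n .$$
The $\xi_k$ are independent and standard normal. The linear map that sends the centered sample to $\xi$ sends $(e^{\theta k}-1)_{1\le k\le n}$ to $((a-1)p_k(1))_{0\le k<n}$. Hence
\begin{equation}\label{sn}
s_n^2=(a-1)^2\sum_{k<n}p_k(1)^2 ,
\end{equation}
and $v$ is a unit vector for the Euclidean norm $|\cdot|$.

\begin{proposition}\label{prop-erg}
Let $\theta<0$. Put $\Delta_n=(a\,\xi^\top Z/n,\ \xi^\top v)$, and let $J_n$ be the Gram matrix of $aZ/n$ and $v$. Then
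$$(\Delta_n,J_n)\xrightarrow{law}(J^{1/2}\mathbf N,J),\qquad J=\diag\big(D/(e^{-\theta}-1),\,1\big),$$
with $\mathbf N$ standard normal and independent of $D$.
\end{proposition}
\begin{proof}
Step 1. We express $Z$ through $\xi$. Write $p_k=p_k(a)+(x-a)\tilde p_k$. Since $\Lambda(1)=\mu$ and $\Lambda((x-a)p)=\varepsilon(p)$, we have $Z_k=\mu p_k(a)+\varepsilon(\tilde p_k)$. For $j<k$, orthogonality gives
$$\int\tilde p_kp_jw=p_j(a)\int\tilde p_kw+\int(p_k-p_k(a))\tilde p_jw=p_j(a)q_k(a)-p_k(a)q_j(a).$$
Let $\rho=(a(1-a))^{-1/2}$, and write $x\wedge y=x_1y_2-x_2y_1$. Define
$$\mathbf y_k=\frac{\big(\pi w(a)p_k(a),\ q_k(a)+p_k(a)\re\eta\big)^\top}{\sqrt{\pi w(a)\rho}},\qquad
\bW^n_t=\frac1{\sqrt n}\sum_{k<\lfloor nt\rfloor}\mathbf y_k\xi_k .$$
The integral above equals $\rho\,\mathbf y_j\wedge\mathbf y_k$, so
\begin{equation}\label{Zk}
Z_k=\mu p_k(a)+\rho\sqrt n\ \bW^n_{k/n}\wedge\mathbf y_k .
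\end{equation}

Step 2. We compute the limiting covariances. Theorem~\ref{thm-OP} gives
\begin{equation}\label{yy}
\frac1n\sum_{k<n}\mathbf y_k\mathbf y_k^\top\to\mathrm{Id}.
\end{equation}
In particular, $\max_{k\le n}|\mathbf y_k|=o(\sqrt n)$.

For $k\ge1$, the sequences $\mathbf y_k$ and $p_k(1)$ solve the three-term recurrence of $w$ at the points $a$ and $1$, respectively. Its off-diagonal coefficients $c_k=\int xp_kp_{k-1}w$ satisfy $|c_k|\le1$. Summing the two recurrences against each other, we get
$$(1-a)\sum_{k=1}^{m-1}p_k(1)\mathbf y_k=\Big[c_k\big(p_k(1)\mathbf y_{k-1}-p_{k-1}(1)\mathbf y_k\big)\Big]_{k=1}^{k=m}.$$
By \eqref{sn} and Proposition~\ref{prop-main}(ii), $|p_k(1)|\le Cs_n$ for $k\le n$. Therefore
\begin{equation}\label{yv}
\max_{m\le n}\frac1{\sqrt n}\Big|\sum_{k<m}v_k\mathbf y_k\Big|\to0,\qquad\sum_{k<\lfloor nt\rfloor}v_k^2\to t^{2\beta}\quad(0\le t\le1).
\end{equation}

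Step 3. We pass to the limit. By \eqref{yy} and \eqref{yv}, the Gaussian martingale $(\bW^n_t,\sum_{k<\lfloor nt\rfloor}v_k\xi_k)$ converges in law to $(\bW_t,W'_{t^{2\beta}})$ on $[0,1]$. Here $W'$ is a Brownian motion independent of $\bW$. The martingales are bounded in $L^2$, so their stochastic integrals against each other converge jointly with them \cite[Theorem 2.2]{KP}.

The first term in \eqref{Zk} defines a deterministic vector of length $O(\sqrt n)$, which does not affect the limits below. We obtain, jointly,
$$\frac{\xi^\top Z}n\to\rho\int_0^1\bW\wedge\dif\bW,\qquad\xi^\top v\to W_1',\qquad\frac{|Z|^2}{n^2}\to\rho^2D,\qquad\frac{v^\top Z}n\to0 .$$
For the last two limits, note that the measures with masses $\mathbf y_k\mathbf y_k^\top/n$ and $v_k\mathbf y_k/\sqrt n$ at the points $k/n$ have bounded total variation. By \eqref{yy} and \eqref{yv}, they converge weakly to $\mathrm{Id}\,\dif t$ and $0$.

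Given the process $|\bW|$, the L\'evy area $\int_0^1\bW\wedge\dif\bW$ has the law $\mathcal N(0,D)$ \cite[Chapter VI, Section 6]{IW}. Since $a^2\rho^2=1/(e^{-\theta}-1)$, the proposition follows.
\end{proof}

\noindent{\bf Proof of Theorem~\ref{thm2}:}
Let $(\theta',\mu')\in\Theta$, $a'=e^{\theta'}$ and $\delta=\theta'-\theta$. The residuals computed with this parameter are
$$\varepsilon_k-(a'-a)(X_k+\mu)-(a'-1)(\mu'-\mu).$$
They are obtained from the sample by an affine map with Jacobian one. In the fixed basis $(p_k)$ they become $\xi-y$, where
$$y=h_1\frac{aZ}n+h_2v,\qquad h=\Big(n(e^\delta-1),\ s_n(\mu'-\mu)\frac{a'-1}{a-1}\Big).$$
Let $M=M(\theta')$ be the inverse of the matrix $(\int p_jp_kw_{\theta'})_{j,k<n}$, so that $M(\theta)=\mathrm{Id}$. Then
\begin{align*}
\ell_n(\theta',\mu')-\ell_n(\theta,\mu)={}&\xi^\top y-\tfrac12y^\top My+\xi^\top(M-\mathrm{Id})y\\
&+\tfrac12\big[\log\det M-\xi^\top(M-\mathrm{Id})\xi\big].
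\end{align*}

The formula for the weight gives
$$e^{-2|\delta|}\le w_{\theta'}/w_\theta\le e^{2|\delta|},\qquad|\partial_{\theta'}^jw_{\theta'}|\le2^jw_{\theta'}\quad(j=1,2).$$
Hence $M$, $M^{-1}$ and the derivatives $\dot M$, $\ddot M$ are bounded in operator norm, uniformly in $n$ and $\theta'$. In particular, $\xi^\top(M-\mathrm{Id})y=O(|\delta||\xi||y|)$. By Taylor's formula, the square bracket equals
$$\delta\big(\operatorname{tr}\dot M(\theta)-\xi^\top\dot M(\theta)\xi\big)+O\big(\delta^2(n+|\xi|^2)\big).$$
The coefficient of $\delta$ is centered and has variance $O(n)$. Moreover, $|\xi|=O_P(\sqrt n)$, $|\delta|\le C|h|/n$ and $|y|^2=h^\top J_nh$. Therefore, uniformly on $\Theta$,
\begin{equation}\label{ergexp}
\ell_n(\theta',\mu')-\ell_n(\theta,\mu)=h^\top\Delta_n-\tfrac12y^\top My+O_P(n^{-1/2})(|h|+|h|^2).
\end{equation}

For bounded $h$ we have $y^\top My=h^\top J_nh+o_P(1)$ and $h=(n\delta,\,s_n(\mu'-\mu))+o(1)$. So the LAMN property follows from Propositions~\ref{prop-erg} and~\ref{prop-main}(ii).

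On all of $\Theta$ we have $y^\top My\ge c\,h^\top J_nh$, and $J_n^{-1}=O_P(1)$. Since \eqref{ergexp} is nonnegative at the maximum likelihood estimator, the corresponding point $\hat h_n$ is $O_P(1)$. The comparison at the end of Section~\ref{sec4} then gives $\hat h_n=J_n^{-1}\Delta_n+o_P(1)$. Proposition~\ref{prop-erg} yields the stated limit law.\hfill$\Box$

\begin{remark}\label{rem-szego}
The Hankel representation is also valid for $\nu=1$ and $\theta>0$. The argument for \eqref{sn} then gives $r_n^2=a^2\sum_{k<n}p_k(a)^2$, where now $a>1$. The weight satisfies Szeg\H o's condition $\int_0^1|\log w_\theta(x)|(x(1-x))^{-1/2}\dif x<\infty$. By \cite[Theorem 12.1.2]{Sze}, $p_k(a)$ is therefore asymptotic to a positive multiple of $(2a-1+2\sqrt{a^2-a})^k=e^{k\Phi(\theta)}$. So for Example~\ref{ex1}, the sequence $r_ne^{-n\Phi(\theta)}$ has a finite positive limit.
\end{remark}

\end{document}
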